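# A Simple Adaptive and Fair Transformation for Recoverable Mutual Exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recoverable mutual exclusion (RME) algorithm is a lock that stays safe and live when processes crash and restart. Its cost is measured in remote memory references (RMRs). Dhoked and Mittal proved that any $n$-process RME algorithm with $R(n)$ RMRs per passage can be transformed into one with $O(\min\{\ddot c,\sqrt{F+1},R(n)\})$ RMRs per passage, where $\ddot c$ is the point contention and $F$ is the number of recent failures. The resulting lock is first-come-first-served in the absence of recent failures.

We give a short, self-contained proof of this theorem through a new transformation of 28 lines. Each attempt to acquire the lock carries a ticket, and one increment gives up everything that the ticket holds. An interrupted attempt is discarded unless it has already won the lock. This removes the need for weakly recoverable locks, an auxiliary two-port RME algorithm and memory reclamation.

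Like the original, the transformation works in the cache-coherent and distributed shared memory models, and uses compare-and-swap, fetch-and-store and unbounded counters. It adds $O(n^2)$ words of memory, compared with $O(n^2R(n))$ for the original.

## 1 Introduction

A mutual exclusion algorithm, or lock, lets processes take turns in a critical section [6]. Classical locks rely on every process finishing what it starts. If a process crashes halfway through an update to the lock, the others may wait forever.

With non-volatile memory, shared variables survive a crash, although registers and the program counter do not. Golab and Ramaraju [9] formulated *recoverable mutual exclusion* (RME) for this setting. The usual cost measure is the number of *remote memory references* (RMRs) in one passage through the lock, in the *cache-coherent* (CC) or *distributed shared memory* (DSM) model.

Without failures, a queue lock needs only $O(1)$ RMRs [17]. With failures, standard instructions and $\Theta(\log n)$-bit words, the optimal worst-case cost for $n$ processes is $\Theta(\log n/\log\log n)$ [1, 13, 15]. Dhoked and Mittal [3, 4] showed that a request has to pay this price only if it meets both high contention and many recent failures. We give a simpler proof of their theorem.

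### 1.1 Our Contributions

We prove the following statement, whose terms are defined in Section 2.

**Main Theorem.** *Let $\mathcal B$ be an $n$-process RME algorithm that uses $S(n)$ words and at most $R(n)$ RMRs per passage in the CC or DSM model, where $R(n)$ is a positive integer. From $\mathcal B$, reads, writes, CAS and FAS on words holding unbounded integers, one can build an RME algorithm with the following properties.*

1. *In the same model, every passage of a request with point contention $\ddot c$ and failure-density $F$ incurs $O(\min\{\ddot c,\sqrt{F+1},R(n)\})$ RMRs.*
2. *It satisfies bounded recovery, and it satisfies bounded exit if $\mathcal B$ does.*
3. *It satisfies the fairness properties CI-FCFS and 1-FCFS (Section 4), even if $\mathcal B$ is unfair.*
4. *It uses $O(n^2+S(n))$ words.*

These are the guarantees of [4], except that the space bound there is $O(n^2R(n)+S(n))$. Unbounded words are also needed in [4], whose basic version allocates unboundedly many nodes and whose bounded-space version uses unbounded counters.

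We keep two ideas of Dhoked and Mittal: the arrangement of the lock in levels, and the count that produces the square root (Lemma 3.8). Most of their construction and proof goes into making the components of a level recoverable, composing them and reclaiming their memory. We replace that work with one rule: *a variable is occupied exactly when the ticket stored in it has not expired*. An attempt is then never partly released, and no component of a level needs its own recovery or exit code. Table 1 shows the effect.

**Table 1.** What the two proofs require. Comparisons refer to the arXiv version of [4].

| Task | Dhoked and Mittal [4] | This work |
|---|---|---|
| Limiting contention at a level | A weakly recoverable queue lock with five persistent states, analyzed through sub-queues | A four-line gate (Lemma 3.7) |
| Merging the levels | Recursive composition with a cited two-port RME algorithm | Lines 11–15 (Lemma 3.4) |
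| Releasing the levels | A restartable exit for each component | One increment, followed by wake-ups |
| Bounding space | A recoverable broadcast object and a memory reclamation algorithm | Nothing is allocated |

The proof uses no result from the literature.

### 1.2 Organization of the Text

Section 2 describes the model. Section 3 presents the lock, proves it correct and bounds its cost. Section 4 treats fairness. Section 5 discusses related work, and Section 6 concludes.

## 2 System Model and Problem Formulation

We use the model of [4, 9].

### 2.1 System and failure model

There are $n$ asynchronous processes $p_0,\dots,p_{n-1}$, which apply atomic instructions to shared variables. The instruction $\mathrm{FAS}(w,v)$ stores $v$ in $w$ and returns the previous value. The instruction $\mathrm{CAS}(w,u,v)$ stores $v$ in $w$ if $w=u$, and reports whether it did so.

A process may crash at any time, and each crash counts as one *failure*. A crash erases the private variables of the process and leaves shared variables intact.

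### 2.2 Process execution model

A process cycles through five segments: the non-critical section, Recover, Enter, the critical section (CS) and Exit. After a crash it starts again from the first. To *acquire* a lock is to run its Recover and Enter segments, and to *release* it is to run its Exit segment.

A *passage* runs from the start of Recover until the process finishes Exit or crashes. A *request*, or super-passage, is a maximal sequence of consecutive passages of one process in which all but the last end in a crash. It completes when a passage finishes Exit.

An infinite history is *fair* if no process stops taking steps while it has a request in progress. Every CS is finite.

### 2.3 Problem definition

An RME algorithm satisfies three properties.

- **Mutual exclusion (ME).** No two processes are in the CS together.
- **Starvation freedom (SF).** In an infinite fair history with finitely many crashes in each request, every request completes.
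- **Bounded critical section reentry (BCSR).** If a process crashes in the CS, no other process enters the CS before it reenters. Until then, each of its acquisitions takes a bounded number of its own steps.

An algorithm has *bounded recovery* (BR) or *bounded exit* (BE) if Recover or Exit, respectively, takes a bounded number of the caller's steps.

Our wording of SF and BCSR spells out two things that [4] also requires of its base lock, through BE and BR: Exit terminates, and Recover does not block reentry.

A process *holds* a lock from the end of an acquisition until it next starts a release, even if it crashes in between. By ME and BCSR, at most one process holds an RME lock at a time.

### 2.4 Performance measures

In the DSM model, each variable is local to one process, and an access by any other process is an RMR. In the CC model, every access is an RMR except a read of a valid cached copy. A read creates such a copy, and any other instruction on the variable invalidates it.

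The *consequence interval* of a failure starts at the failure and lasts until all requests then in progress have completed, or until the history ends. The *failure-density* $F$ of a request is the number of failures whose consequence intervals overlap it. Its *point contention* $\ddot c$ is the largest number of requests in progress at one time during it.

## 3 An Adaptive Recoverable Lock

### 3.1 The main idea

Process $p_i$ keeps a counter $ticket[i]$, which is congruent to $i$ modulo $n$ and only grows. A ticket $b$ thus identifies its process, $id(b)=b\bmod n$, and anyone can test whether $b$ is still current. A process occupies a variable by storing its current ticket there. By advancing its counter, it vacates all such variables at once, without having to remember which they are.

Let $m=\min\{n,R(n)\}$. The lock has levels $1,\dots,m+1$, each with a *slot* that has room for one ticket. At a level $j\le m$, the slot is guarded by a *gate*: a queue in which each arrival waits for its predecessor's ticket to expire. At level $m+1$ it is guarded by the base lock $\mathcal B$.

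A process that crashes while waiting at a gate discards its ticket, which may let its successor through early. We never repair this. Safety does not depend on the gates, and each such gap can be charged to a crash at that particular gate.

### 3.2 The execution flow

Algorithm 1 gives the lock, which we call ET-Lock (for *expiring tickets*). A process *ascends* until it obtains a slot, say at level $x$. It then *descends*, taking $owner[x],\dots,owner[1]$ in turn, and enters the CS.

Two parties compete for $owner[j]$: the holder of $slot[j]$ on *side 0*, and the holder of $owner[j+1]$ on *side 1*. Each defers to a rival that has already announced itself in $want[j]$, and then announces itself.

**Algorithm 1.** ET-Lock, code for process $p_i$. The Recover segment is empty.

```
shared variables, for 0 ≤ i,k < n and 1 ≤ j ≤ m+2
    ticket[i], initially n+i
    level[i], initially 1
    tail[j], slot[j], owner[j], want[j][0..1], next[i][j], initially 0
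    news[i][k], initially 0, local to p_i in the DSM model

Enter()
 1  if owner[1] = ticket[i] then                     // reentry
 2      if level[i] > m then acquire B
 3      return
 4  Retire();  a ← ticket[i]                         // attempt a begins
 5  if level[i] ≤ m then level[i] ← 1
 6  loop                                             // ascent
 7      x ← level[i]
 8      if x ≤ m then Gate(x) else acquire B
 9      if Try(slot[x]) then break
10      level[i] ← x+1
11  for j ← x downto 1 do                            // descent
12      s ← (0 if j = x, otherwise 1)
13      Wait(want[j][1−s])
14      want[j][s] ← a
15      while not Try(owner[j]) do Wait(owner[j])

Exit()
16  Retire()
17  if level[i] > m then release B
18  level[i] ← 1

Gate(j)
19  next[i][j] ← a
20  b ← FAS(tail[j], a)
21  CAS(next[id(b)][j], b, a)
22  Wait(b)

Try(w)                       // w is a shared variable
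23  b ← w
24  if ticket[id(b)] = b then return false else return CAS(w, b, a)

Wait(b)                      // b is a value, read once by the caller
25  if ticket[id(b)] = b then await news[i][id(b)] > b

Retire()
26  ticket[i] ← ticket[i] + n
27  for j ← 1 to level[i], for each b in (next[i][j], slot[j], owner[j+1]) do
28      news[id(b)][i] ← ticket[i]
```

An *attempt* begins when line 4 assigns $a$, and we name it by that ticket. It is *live* until its process next executes line 26, when it *expires*. An attempt runs lines 5–15 at most once. If its process crashes, this code is not resumed, but the attempt stays live until line 26 is executed. We regard the initial value $0$ as an attempt that has already expired.

### 3.3 Correctness proof

The following facts can be read off the code.

**Proposition 3.1.**

- (a) *Distinct attempts have distinct tickets. Once an attempt $b$ has begun, it is live exactly as long as $ticket[id(b)]=b$.*
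- (b) *An attempt is live while it executes lines 5–15. A process has at most one live attempt, and that attempt belongs to a request in progress.*
- (c) *Each request of $p_i$ starts with $level[i]=1$. An attempt starts its ascent at level 1 or above level $m$.*
- (d) *Process $p_i$ accesses $\mathcal B$ only when $level[i]>m$, and this inequality persists until it completes a release of $\mathcal B$.*

By (d), a process that crashes with an unfinished request to $\mathcal B$ starts acquiring $\mathcal B$ again, at line 2 or line 8, before it waits for anything else. So $\mathcal B$ is used as Section 2.2 prescribes.

An attempt *holds* a $slot$ or $owner$ variable if it is live and is stored in that variable.

**Lemma 3.2.** *Let $w$ be a $slot$ or $owner$ variable. If an attempt succeeds in $\mathrm{Try}(w)$, it holds $w$ until it expires. If it fails, another attempt holds $w$ at some instant during the call.*

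*Proof.* Only line 24 changes $w$, and it replaces only expired attempts. This gives the first claim.

If Try finds $b$ live, then $b$ held $w$ at line 23. If the CAS fails, then some attempt took $w$ between the read and the CAS. In neither case is this the caller, which never tries a variable that it has already taken. ∎

**Lemma 3.3.** *Consider a call $\mathrm{Wait}(b)$ by an attempt $a$ of $p_i$, and let $k=id(b)$.*

- (a) *The call incurs $O(1)$ RMRs in both models, and returns only after $b$ has expired.*
- (b) *If $p_k$ completes a call of Retire after $b$ begins, then $a$ does not spin forever in this call.*

*Proof.* Both claims are clear if line 25 finds $b$ expired. Suppose that it finds $b$ live, at time $t$.

(a) Only $p_k$ writes $news[i][k]$. At time $t$ its value is at most $b$. Every later write follows the expiry of $b$ and stores a value above $b$. Hence the first such write ends the spinning, and nothing else does. The spinning costs at most two RMRs in the CC model and none in the DSM model.

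(b) Suppose that $a$ spins forever, so that it stays live. Let $j$ be the level of the call, and let $\rho$ be the first call of Retire that $p_k$ completes after $b$ begins. Since $b$ is live at $t$, the increment in $\rho$ comes after $t$.

Attempt $a$ obtained $b$ from $tail[j]$, $want[j]$ or $owner[j]$, so $b$ had reached level $j$. From then until $\rho$ ends, $level[k]\ge j$. Thus $\rho$ reads $next[k][j]$, $slot[j]$ and $owner[j+1]$ after $t$. We claim that it finds $a$ in one of them.

If $a$ is descending, it holds $slot[j]$ or $owner[j+1]$ by Lemma 3.2.

Otherwise $a$ is at gate $j$ and $b$ is its predecessor. Process $p_k$ wrote $b$ to $next[k][j]$ before the FAS of $b$, and does not repeat line 19 for this gate before $\rho$ ends. Every CAS on $next[k][j]$ expects a value with $id$ equal to $k$, and only that of $a$ expects $b$. So the CAS of $a$ succeeded, before $t$. No later CAS replaces $a$: the distinct attempts $a$ and $b$ were live together, so $id(a)\ne k$.

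In both cases $\rho$ writes a value above $b$ to $news[i][k]$, which ends the spinning. This is a contradiction. ∎

Next we bound the loops at lines 6 and 15.

**Lemma 3.4.** *No call of $\mathrm{Try}(slot[m+1])$ fails, so levels never exceed $m+1$. For each $j$, an attempt fails at most once in $\mathrm{Try}(owner[j])$.*

*Proof.* If an attempt is trying or holding $slot[m+1]$, its process holds $\mathcal B$, because line 16 precedes line 17. At most one live attempt can be in this position, and Lemma 3.2 gives the first claim.

Let $a$ write $want[j][s]$ at time $t$, and consider the period from $t$ until $a$ expires. Throughout this period $a$ is the only holder on side $s$, so $want[j][s]=a$. An attempt that becomes the holder on the other side during the period is therefore stopped at line 13. Hence, apart from $a$, only one attempt can hold $owner[j]$ during the period: the holder $b$ on the other side at time $t$, if there is one.

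If the first Try of $a$ fails, then $b$ has taken $owner[j]$. Attempt $a$ then reads $b$ from $owner[j]$ and waits until $b$ expires. By Lemma 3.2, its second Try succeeds. ∎

**Theorem 3.5.** *ET-Lock satisfies ME, BCSR and BR. It satisfies BE if $\mathcal B$ does.*

*Proof.* A process in the CS has an attempt that holds $owner[1]$. This gives ME.

If the process crashes there, the attempt keeps holding $owner[1]$, so nobody else enters. The process returns through lines 1–3. If it acquires $\mathcal B$ at line 2, then it crashed in the CS of $\mathcal B$, so the acquisition is bounded. This gives BCSR.

Recover is empty, and Exit takes $O(m)$ steps apart from releasing $\mathcal B$. ∎

**Theorem 3.6.** *ET-Lock satisfies SF.*

*Proof.* Fix an infinite fair history with finitely many crashes in each request. A request that never completes has an infinite last passage. By Lemma 3.4, that passage is *stuck* forever in one call of Wait or in the code of $\mathcal B$.

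We first show that **if an attempt is stuck in $\mathrm{Wait}(b)$, then $b$ is stuck in lines 6–15.** Suppose that $b$ is not, and consider the last passage of its request, which does not crash. If this is the passage in which $b$ began, it completes Retire at line 16. If it is a later one, it completes Retire at line 4, or at line 16 after a bounded reentry. Either way, Lemma 3.3(b) is contradicted.

We now exclude each place of being stuck.

*The descent.* Order its waiting points as they are visited: by decreasing level, with line 13 before line 15. Take an attempt stuck at the last point at which any attempt is stuck. It waits for some $b$ found in $want[j][1-s]$ or in $owner[j]$. Then $b$ has finished line 13 or line 15, respectively, at level $j$. So $b$ is stuck at a later point, a contradiction.

*The base lock.* Since nobody is stuck in the descent, every CS of $\mathcal B$ is finite. A process with an unfinished request to $\mathcal B$ returns to $\mathcal B$ after a crash, and crashes only finitely often during that request. By SF of $\mathcal B$, nobody is stuck in $\mathcal B$.

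*The gates.* Take the highest gate at which an attempt is stuck, and the stuck attempt whose FAS there came first. Its predecessor is also stuck. But the predecessor executed FAS at this gate earlier, so it is not stuck at this gate or a lower one. All other places have been excluded, a contradiction. ∎

### 3.4 Complexity analysis

An attempt *joins* gate $j$ when it executes the FAS in $\mathrm{Gate}(j)$, and *passes* the gate when that call returns. It *crashes at gate $j$* if its process crashes between these two events. A failure is a crash of at most one attempt at at most one gate.

**Lemma 3.7.** *Let $a$ and $a'$ be attempts that are live at time $t$. Suppose that $a$ joined gate $j$ before $a'$, and that $a'$ has passed it by time $t$. Then some attempt that joined strictly between them crashed at gate $j$. This failure occurred during the request of $a$, and its consequence interval contains $t$.*

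*Proof.* Among the attempts that joined after $a$ and have passed by time $t$, let $e$ be the first to join. It is $a'$ or precedes $a'$. Its predecessor $d$ has expired by time $t$, so $d\ne a$. Thus $d$ joined strictly between $a$ and $a'$, and by the choice of $e$ it has not passed.

Since $d$ expired without passing, it crashed at the gate. The crash came after $a$ joined and before $t$, and the request of $a$ is in progress throughout that period. ∎

The next lemma is the counting argument of [3, 4], applied to attempts.

**Lemma 3.8.** *If $level[i]=x$ at some time during a request $r$ of $p_i$, then $r$ has $\ddot c\ge x$ and $F\ge x(x-1)/2$.*

*Proof.* We may assume $x\ge2$. When an attempt fails in $\mathrm{Try}(slot[j])$, fix an instant of the call at which another attempt holds $slot[j]$ (Lemma 3.2). Say that the caller is *rejected at level $j$* at that instant. By Proposition 3.1(c), some attempt $a$ of $r$ was rejected at levels $1,\dots,x-1$ and then wrote $x$ to $level[i]$, say at time $t_x$.

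For $j=x,x-1,\dots,1$ we construct a time $t_j$ and a set $S_j$ of $x-j+1$ attempts, including $a$, with the following property:

> At time $t_j$, every member of $S_j$ is live and has been rejected at all levels below $j$.

Start with $S_x=\{a\}$. Given $S_{j+1}$, let $t_j\le t_{j+1}$ be the last instant at which one of its members was rejected at level $j$. Let $h$ be the holder of $slot[j]$ at that instant. An attempt tries each slot at most once, so $h\notin S_{j+1}$. Put $S_j=S_{j+1}\cup\{h\}$.

The members of $S_{j+1}$ began before $t_j$ and are live at $t_{j+1}$, so they are live at $t_j$, as is $h$. All members of $S_j$ have passed gate $j$ by time $t_j$, so they have been rejected at all lower levels. This completes the construction.

Each $t_j$ lies within $r$, because $a$ is live then. At time $t_1$ there are $x$ live attempts, so $\ddot c\ge x$.

For $j<x$, list $S_j$ in the order of joining gate $j$, and apply Lemma 3.7 to each consecutive pair. This gives $x-j$ distinct crashes at gate $j$ whose consequence intervals contain $t_j$. Crashes at different gates are different failures, so
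$$F\ \ge\ \sum_{j=1}^{x-1}(x-j)\ =\ \frac{x(x-1)}{2}.\qquad ∎$$

**Theorem 3.9.** *Every passage of a request with point contention $\ddot c$ and failure-density $F$ incurs $O(\min\{\ddot c,\sqrt{F+1},R(n)\})$ RMRs. ET-Lock uses $O(n^2+S(n))$ words.*

*Proof.* Let $x$ be the largest value of $level[i]$ during the request. A passage calls Retire at most twice, at a cost of $O(x)$. It visits at most $x$ levels in each direction. By Lemmas 3.3(a) and 3.4, each visit costs $O(1)$ outside $\mathcal B$.

The passage contains at most one passage of $\mathcal B$, and only if $x=m+1$. In that case $m+1\le\ddot c\le n$ by Lemma 3.8, so $R(n)=m<x$. The total cost is therefore $O(x)$ in all cases. Lemmas 3.4 and 3.8 give
$$x\le\min\{\ddot c,\ 1+\sqrt{2F},\ R(n)+1\}.$$

Algorithm 1 declares $O(n^2+nm)$ variables, and $m\le n$. ∎

For example, the lock of Jayanti, Jayanti and Joshi [13] has $R(n)=O(\log n/\log\log n)$ in both models. With it as $\mathcal B$, the bound becomes $O(\min\{\ddot c,\sqrt{F+1},\log n/\log\log n\})$. Some base locks promise SF only when the total number of crashes is finite. The proof of Theorem 3.6 then gives SF under the same condition.

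## 4 Fairness

A request without a crash fails the test at line 1 and starts its ascent at level 1. Its *doorway* is the bounded prefix of Enter that ends when it joins gate 1.

Let $r$ and $r'$ be requests without crashes, where $r$ finishes its doorway before $r'$ starts its own. We say that $r'$ *overtakes* $r$ if it enters the CS before $r$ starts Exit. CI-FCFS [4] forbids overtaking when $r$ overlaps no consequence interval. 1-FCFS [9] forbids it when neither request overlaps a request that contains a crash.

**Theorem 4.1.** *If $r'$ overtakes $r$, then some attempt crashes at gate 1 during $r$. In particular, ET-Lock satisfies CI-FCFS and 1-FCFS.*

*Proof.* The attempts of $r$ and $r'$ join gate 1 in this order. When $r'$ enters the CS, both are live and the second has passed the gate. Lemma 3.7 supplies the crash. Request $r$ overlaps both its consequence interval and the request in which it occurs. ∎

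Theorems 3.5, 3.6, 3.9 and 4.1 together prove the Main Theorem.

## 5 Related Work

Golab and Ramaraju [9] defined RME and gave a transformation that combines a fast lock with a fallback lock. Dhoked and Mittal [3] turned this into a hierarchy of levels and proved the square-root bound. They treated memory reclamation in [5], and gave the full theorem in [4]. Our gates, slots and descent play the roles of their filters, splitters and arbitrators. Lemma 3.7 replaces their analysis of the filter, and Lemma 3.8 follows their count.

Katzan and Morrison [15] obtain adaptivity to point contention by scanning an array of ports with CAS, on top of a lock that uses fetch-and-add. Their bound per passage does not improve when failures are rare.

For system-wide crashes, Golab and Hendler [8] and Jayanti, Jayanti and Joshi [14] use a global epoch or sequence number to reset or abandon a damaged lock. The algorithm in [14] also bases ME and reentry on a single owner variable, as we do. Our counters are per process, and the queues stay in use after a crash.

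The ingredients of Algorithm 1 have precedents as well. Swapping into a tail variable and waiting for the predecessor is the method of the queue locks in [2, 10, 16]. Linking to the predecessor in order to spin locally comes from [17], and related handshakes with a wait-free exit appear in [7] and in the Signal object of [13]. Deferring to an announced rival is a standard way to limit overtaking. Ownership that ends through one update to the owner's own record is familiar from software transactional memory [12] and revocable locks [11]. Our contribution is to use this kind of ownership for release, crash recovery and memory reuse at all levels together.

## 6 Conclusions and Future Work

The theorem of Dhoked and Mittal does not require the components of a level to be individually recoverable. It is enough that a process can abandon an attempt in one step, and that an abandoned attempt leaves a gap in at most one queue.

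It would be interesting to make the tickets bounded, or to remove the quadratic $news$ array, while keeping the proof this short. Also, our RMR bound, like the theorem of [4], is per passage. The conclusion of [4] suggests resuming at the last level reached, to reduce the total cost of a request that crashes often. We have not pursued that refinement.

## References

[1] D. Y. C. Chan and P. Woelfel. A tight lower bound for the RMR complexity of recoverable mutual exclusion. *PODC*, 2021.

[2] T. S. Craig. Building FIFO and priority-queuing spin locks from atomic swap. Technical Report 93-02-02, University of Washington, 1993.

[3] S. Dhoked and N. Mittal. An adaptive approach to recoverable mutual exclusion. *PODC*, 2020. arXiv:2006.07086.

[4] S. Dhoked and N. Mittal. Adaptive and fair transformation for recoverable mutual exclusion. arXiv:2110.08308, 2021. Journal version: *J. ACM* 72(4), 2025, doi:10.1145/3744236.

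[5] S. Dhoked and N. Mittal. Memory reclamation for recoverable mutual exclusion. arXiv:2103.01538, 2021.

[6] E. W. Dijkstra. Solution of a problem in concurrent programming control. *Commun. ACM* 8(9):569, 1965.

[7] R. Dvir and G. Taubenfeld. Mutual exclusion algorithms with constant RMR complexity and wait-free exit code. *OPODIS*, 2017.

[8] W. Golab and D. Hendler. Recoverable mutual exclusion under system-wide failures. *PODC*, 2018.

[9] W. Golab and A. Ramaraju. Recoverable mutual exclusion. *Distributed Computing* 32(6):535–564, 2019.

[10] G. Graunke and S. Thakkar. Synchronization algorithms for shared-memory multiprocessors. *IEEE Computer* 23(6):60–69, 1990.

[11] T. Harris and K. Fraser. Revocable locks for non-blocking programming. *PPoPP*, 2005.

[12] M. Herlihy, V. Luchangco, M. Moir and W. N. Scherer III. Software transactional memory for dynamic-sized data structures. *PODC*, 2003.

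[13] P. Jayanti, S. Jayanti and A. Joshi. A recoverable mutex algorithm with sub-logarithmic RMR on both CC and DSM. *PODC*, 2019.

[14] P. Jayanti, S. Jayanti and A. Joshi. Constant RMR recoverable mutex under system-wide crashes. arXiv:2302.00748, 2023.

[15] D. Katzan and A. Morrison. Recoverable, abortable, and adaptive mutual exclusion with sublogarithmic RMR complexity. *OPODIS*, 2020.

[16] P. Magnusson, A. Landin and E. Hagersten. Queue locks on cache coherent multiprocessors. *IPPS*, 1994.

[17] J. M. Mellor-Crummey and M. L. Scott. Algorithms for scalable synchronization on shared-memory multiprocessors. *ACM Trans. Comput. Syst.* 9(1):21–65, 1991.
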